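# ON THE NONEXISTENCE OF MOMENTS OF THE LI–VUONG DECONVOLUTION ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper examines the risk of Li and Vuong's (1998) deconvolution estimator for the repeated measurements model. Kurisu and Otsu (2022a) obtained the same uniform rates in probability for this estimator and for its regularization by Comte and Kappus (2015), and asked whether it also attains the $L_2$ risk rate of the latter. We show that it does not, for any distribution satisfying their basic assumption. For band-limited kernels, all sufficiently large samples and all sufficiently small bandwidths, the $L_2$ and uniform losses exceed $t$ with probability at least $c(\log t)^{-5}$, where $c>0$ does not depend on $t$. Hence they have no finite moment of any positive order. For the $L_2$ loss, this tail order is exact when the measurement error has five moments. We also examine the two regularizations of Comte and Kappus separately. The upper bound rests on a tail inequality for the integrated reciprocal of the empirical characteristic function.

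## 1. Introduction

This paper asks whether the known convergence rates for deconvolution from two noisy measurements can be strengthened from bounds in probability to bounds in expectation. The standard estimator is due to Li and Vuong (1998, hereafter LV). It substitutes empirical characteristic functions into the identity of Kotlarski (1967), and it is an input to methods for errors-in-variables models (Li, 2002) and auctions (Krasnokutskaya, 2011).

Two kinds of guarantee are available. Comte and Kappus (2015, hereafter CK) bounded the $L_2$ risk after changing the estimator in two ways. Following Neumann (1997), they kept its denominator away from zero, and they truncated the resulting characteristic function at modulus one. Kurisu and Otsu (2022a, hereafter KO) proved uniform rates in probability that are the same with or without these changes. Faster rates were later obtained by Kurisu and Otsu (2022b) and Chen and Zhang (2024). In their Remark 3, KO left open whether the LV estimator attains the $L_2$ rate of CK, and suggested that some regularization is needed. CK had also pointed to the unbounded exponential in the estimator as an obstacle in proofs. To our knowledge, it has not been shown that the obstacle is real.

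We answer the question negatively for every distribution in KO's model. Once the sample is large and the bandwidth small, the loss of the LV estimator has no finite moment of positive order, and even its logarithm has infinite fifth moment. This holds for bounded and for Gaussian data, whatever the smoothness of the densities. Thus none of KO's rates for the LV estimator can hold in expectation.

The number five is exact. For such samples and bandwidths, $\log(1+\text{loss})$, with the $L_2$ loss, has a finite moment of order $q$ if and only if $q<5$ and the measurement error has a finite moment of order $q$. When the measurements are supported on a bounded interval, we also find the bandwidth at which all power moments are lost. Nonexistence of moments is familiar for ratio estimators in simultaneous equations (e.g., Kinal, 1980). Here the relevant event is a near *double* zero of the denominator, and the resulting tail is heavier than every power.

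Section 2 states the theorems, Section 2.1 comments on them, and Section 2.2 gives the inequality behind the upper bounds. Section 3 concludes. All proofs are in the appendices.

## 2. Main result

We observe $n$ independent copies $(Y_{j,1},Y_{j,2})$ of
$$Y_1=X+\epsilon_1,\qquad Y_2=X+\epsilon_2 .$$
We work under the basic assumption of KO.

**Assumption M.** *The variables $X,\epsilon_1,\epsilon_2$ are independent, and $\epsilon_1,\epsilon_2$ are distributed as a mean zero variable $\epsilon$. Both $X$ and $\epsilon$ have square integrable densities $f_X,f_\epsilon$ and zero-free characteristic functions $\varphi_X,\varphi_\epsilon$. For some $\eta>0$, $E|Y_1|^{2+\eta}<\infty$.*

Let $\psi$ be the characteristic function of $(Y_1,Y_2)$ and $\hat\psi$ its empirical version. The LV estimators are
$$\hat\varphi_X(u)=\exp\int_0^u\frac{\partial\hat\psi(0,v)/\partial u_1}{\hat\psi(0,v)}dv,\qquad \hat\varphi_\epsilon(u)=\frac{\hat\psi(0,u)}{\hat\varphi_X(u)},\tag{1}$$
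$$\hat f_a(x)=\frac1{2\pi}\int e^{-\mathrm iux}\hat\varphi_a(u)\varphi_K(hu)du,\qquad a\in\{X,\epsilon\}.\tag{2}$$
We write $T=1/h$ throughout. By Lemma 1 below, these estimators are almost surely well defined for $n\ge300$.

**Assumption K.** *The function $\varphi_K$ is bounded and measurable, satisfies $\varphi_K(-u)=\overline{\varphi_K(u)}$, and vanishes for $|u|>1$. It does not vanish almost everywhere on any interval $(1-d,1)$ with $d>0$.*

The last condition only fixes the scale of $h$. After rescaling, Assumption K covers all kernels in KO, as well as the sinc kernel used by CK.

Let $\mathcal L$ denote any one of the losses
$$\|\hat f_a-f_a\|_2,\qquad \mathcal D^{\varphi,a}=\sup_{|u|\le T}|\hat\varphi_a(u)-\varphi_a(u)|,\qquad \mathcal D^{f,a}=\sup_{|x|\le T}|\hat f_a(x)-f_a(x)|.$$
The first is the loss of CK, and the other two are those of KO.

The density $f_Y=f_X*f_\epsilon$ of $Y_2$ is bounded and continuous. Put $U=\{f_Y>0\}$, and let $L\in(0,\infty]$ be the supremum of the lengths of intervals contained in the support $\overline U$.

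**Theorem 1.** *[Lower bound] Let Assumptions M and K hold, and fix $v_0>2\pi/L$. There is $n_0\ge300$, depending only on $U$ and $v_0$, such that the following holds for all $n\ge n_0$, $T>v_0$ and $a\in\{X,\epsilon\}$.*

*(i) For every $x$ outside a set without accumulation points, there is $c>0$ such that*
$$\min\big\{P(\hat f_a(x)>t),\,P(\hat f_a(x)<-t)\big\}\ge c(\log t)^{-5}\quad\text{for all }t\ge2.$$

*(ii) There is $c>0$ such that $P(\mathcal L>t)\ge c(\log t)^{-5}$ for all $t\geq2$. In particular,*
$$E[\mathcal L^r]=\infty\quad\text{for every }r>0 .$$

*If $f_Y$ is positive everywhere, (i) and (ii) hold for every $n\ge300$ and every $h>0$.*

Since $n_0$ does not depend on $T$, the mean integrated squared error is infinite for all large $n$ along every sequence $h_n\to0$. By (i), the pointwise bias is undefined at all but countably many points. The next theorem shows that the lower bound cannot be improved.

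**Theorem 2.** *[Exact order] Let Assumptions M and K hold.*

*(i) Suppose $E|\epsilon|^5<\infty$ and, if $\mathcal L=\mathcal D^{f,a}$, that $f_a$ is bounded. For every $n\ge300$ and $T>0$, there is $C$ such that $P(\mathcal L>t)\le C(\log t)^{-5}$ for all $t\ge2$.*

*(ii) For $n$ and $T$ as in Theorem 1 and $q>0$,*
$$E\big[\log^q(1+\|\hat f_a-f_a\|_2)\big]<\infty\iff q<5\ \text{ and }\ E|\epsilon|^q<\infty .$$

The restriction on the bandwidth in Theorem 1 is also sharp.

**Theorem 3.** *[Critical bandwidth] Let Assumptions M and K hold, and let the support of $Y_2$ be an interval of finite length $L$. If $n\ge300$ and $T<2\pi/L$, then $E\|\hat f_a-f_a\|_2^r<\infty$ for some $r>0$.*

Finally, we separate the two modifications of CK. Let $\tilde\varphi_X^{mod}$ be defined as in (1), with the denominator $\hat\psi(0,v)$ replaced by
$$\tilde\psi(0,v)=\hat\psi(0,v)/\min\{1,\sqrt n|\hat\psi(0,v)|\}.$$
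Define
$$\tilde\varphi_X=\frac{\tilde\varphi_X^{mod}}{\max\{1,|\tilde\varphi_X^{mod}|\}},\qquad \check\varphi_X=\frac{\hat\varphi_X}{\max\{1,|\hat\varphi_X|\}},$$
and let $\tilde f_X^{mod},\tilde f_X,\check f_X$ be the corresponding estimators (2). Thus $\tilde f_X$ is the CK estimator, $\tilde f_X^{mod}$ regularizes only the denominator, and $\check f_X$ only truncates. Put $m_T=\min_{|u|\le T}|\psi(0,u)|$.

**Theorem 4.** *[Regularization] Let Assumptions M and K hold.*

*(i) If $Ee^{\lambda|\epsilon|}=\infty$ for all $\lambda>0$, then $E\|\tilde f_X^{mod}-f_X\|_2^r=\infty$ for all $n\ge2$, $h>0$ and $r>0$. If $Ee^{\lambda|\epsilon|}<\infty$, this moment is finite for $0<r\le\lambda h\sqrt n$.*

*(ii) There is $C$, independent of $n$ and $T$, such that for all $n\ge300$ and $T>0$,*
$$\Big|E\|\check f_X-f_X\|_2^2-E\|\tilde f_X-f_X\|_2^2\Big|\le C(1+T)^2m_T^{-1}\exp(-nm_T^2/C).$$

### 2.1. Remarks on Theorems 1–4

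**Remark 1** (Comparison with KO). Theorem 1 is compatible with rates in probability, because its constants depend on $n$ and $h$. The events we construct require $\hat\psi(0,\cdot)$ to come close to zero on $[0,T]$. By (9) below, this is exponentially unlikely when $nm_T^2$ is much larger than $\log n$ and $T$ grows at most polynomially. The loss on these events is nevertheless large enough to make every moment infinite.

**Remark 2** (Comparison with CK). The bound in Theorem 4(ii) is smaller than every power of $n$ if $T$ grows at most polynomially and $nm_T^2$ grows at least like a power of $n$. This covers the bandwidth chosen by CK when $|\varphi_X|$ and $|\varphi_\epsilon|$ both have exact polynomial orders of decay. There, truncation alone recovers their rate. Regularizing only the denominator does not even guarantee finite risk under Assumption M.

**Remark 3** (The exponent five). The proof uses samples for which $\hat\psi(0,v)$ is approximately proportional to $\delta^2+(v-\tau)^2$ near some frequency $\tau$. The integral in (1) then gains a term of order $1/\delta$. This is a pinch singularity, as studied for contour integrals in Eden *et al.* (1966). Prescribing the complex value at $\tau$ to accuracy $\delta^2$ costs probability $\delta^4$, and prescribing the derivative to accuracy $\delta$ costs $\delta^2$. There are about $1/\delta$ choices of $\tau$, which gives $\delta^5$.

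**Remark 4** (A variant of the estimator). Following Evdokimov (2010), Remark 4 of KO estimates $\varphi_{\epsilon_1}$ by integrating along the line $(v,-v)$. The modulus of that estimator is $|e^{H}|$, with $H$ as in (3) below but computed from $Z=Y_1-Y_2$ and $W=Y_1$. The density of this pair is bounded below on some rectangle, and adding a constant to all $W_j$ does not change $|e^H|$. Appendices A.1–A.2 therefore apply with $U$ a side of the rectangle. They give the same lower bound for the modulus of that estimator at $T$, for all large $n$ and $T$.

### 2.2. Tail inequality for the reciprocal of the empirical characteristic function

Put $Z_j=Y_{j,2}$ and $W_j=Y_{j,1}-Y_{j,2}=\epsilon_{j,1}-\epsilon_{j,2}$, and define
$$D(v)=\sum_{j=1}^ne^{\mathrm ivZ_j},\qquad N(v)=\mathrm i\sum_{j=1}^nW_je^{\mathrm ivZ_j},\qquad H(u)=\int_0^u\frac{N(v)}{D(v)}dv.\tag{3}$$
The integrand in (1) equals $(D'+N)/D$. Hence, if $D$ has no zero in $[0,T]$,
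$$\hat\varphi_X(u)=n^{-1}D(u)e^{H(u)},\qquad \hat\varphi_\epsilon(u)=e^{-H(u)}\qquad(|u|\le T).\tag{4}$$
Moreover,
$$\sup_{|u|\le T}|H(u)|\le I\sum_{j=1}^n|W_j|,\qquad\text{where}\quad I=\int_0^T\frac{dv}{|D(v)|}.$$

**Lemma 1.** *Let $Z_1,\dots,Z_n$ be i.i.d. with a bounded density and finite variance, and let $n\ge300$ and $T>0$. There is $C$ such that*
$$\sup_{z\in\mathbb R}P(I>x\mid Z_1=z)\le Cx^{-5}\quad\text{for all }x>0 .$$

In particular $I<\infty$ almost surely, so the Lipschitz function $D$ has no zero in $[0,T]$. Uniformity in $z$ is what allows Theorem 2 to use the minimal moment condition on $\epsilon$. We have not tried to optimize the number 300.

The proof, in Appendix D, bounds the probability that $D$ is small at two or three frequencies at once. It handles nearby frequencies by divided differences, a device from the study of zeros of Gaussian processes (e.g., Cuzick, 1975).

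## 3. Concluding remarks

The LV and CK estimators share their known rates in probability, but for large samples and small bandwidths only the second has finite risk. We close with two consequences and the questions that remain.

- **(i):** The mean integrated squared error cannot be used to compare small bandwidths for the LV estimator. Its Monte Carlo estimate diverges almost surely as the number of replications grows, although Remark 1 shows that this may take very many replications.
- **(ii):** Analyses of plug-in methods cannot rely on moment bounds for the LV losses. They must localize to an event of high probability or truncate the estimator.
- **(iii):** We have not determined how the constants in Theorems 1–2 depend on $n$ and $h$, or what happens at $T=2\pi/L$. Nor have we determined whether $\tilde f_X^{mod}$ attains the CK rate when $\epsilon$ has an exponential moment.

## Appendix A. Proof of Theorem 1

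In the appendices, $c$ and $C$ are positive constants that may depend on $n$, $T$, the kernel and the distributions, unless stated otherwise.

Take $n_0$ and $z^0\in U^n$ from Lemma 2. By (4), $\hat\varphi_a=Me^{\sigma H}$, where $(M,\sigma)=(D/n,1)$ for $a=X$ and $(M,\sigma)=(1,-1)$ for $a=\epsilon$. We regard $D$ and $N=N_w$ as functions of the values $(z,w)\in\mathbb R^{2n}$ of $(Z_j,W_j)_{j\le n}$. Let $A\neq0$ be the value of $D''(v_0)/2$ at $z^0$.

### A.1. An event of probability $\delta^5$

The pair $(Z_j,W_j)$ has density
$$p(z,w)=\int f_X(x)f_\epsilon(z-x)f_\epsilon(z+w-x)dx .$$
Truncating $f_X$ and $f_\epsilon$ at increasing heights exhibits $p$ as an increasing limit of continuous functions. So $p$ is lower semicontinuous. Jensen's inequality gives $p(z,0)\ge f_Y(z)^2$. Therefore the joint density of the sample is bounded below by a positive constant on an open neighborhood $\mathcal N$ of $(z^0,0)$.

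By Lemma 2(iii), the numbers $e^{\mathrm iv_0z_j^0}$ span $\mathbb C$ over $\mathbb R$. For small $\gamma>0$, we can thus choose $w^0,w^1\in\mathbb R^n$ with $(z^0,w^0)\in\mathcal N$ such that, at $z=z^0$,
$$\sigma N_{w^0}(v_0)=\gamma A,\qquad \sigma N_{w^1}(v_0)=\mathrm i\gamma A .$$

By continuity and Lemma 2(ii), there are an interval $V=[v_0-b,v_0+b]\subset(0,T)$ and $\rho_0>0$ with the following properties. Whenever $|z-z^0|<\rho_0$ and $|w-w^0|<\rho_0$, we have $(z,w)\in\mathcal N$, $|D|\ge c$ on $[0,T]\setminus V$, and
$$\Big|\frac{D''}{2A}-1\Big|,\quad\Big|\frac{\sigma N_w}{\gamma A}-1\Big|,\quad\Big|\frac{\sigma N_{w^1}}{\mathrm i\gamma A}-1\Big|\ \le\ \frac1{10}\quad\text{on }V.\tag{5}$$

Let $\rho\le\rho_0$, to be fixed later, and define
$$B_{\delta,\tau}=\Big\{z:\ |z-z^0|<\rho,\ \ \Big|\frac{D(\tau)}A-\delta^2\Big|\le\frac{\delta^2}{10},\ \ \Big|\frac{D'(\tau)}A\Big|\le\frac\delta{10}\Big\}.$$
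By Lemma 2(iii), after relabeling coordinates, the map
$$(z,\tau)\mapsto(D(\tau),D'(\tau),z_5,\dots,z_n,\tau)$$
is a diffeomorphism near $(z^0,v_0)$, and its first two components vanish at that point. Hence there is $0<\rho'\le\min\{\rho,b/2\}$ such that $B_{\delta,\tau}$ has volume at least $c_\rho\delta^6$ for all $|\tau-v_0|\le\rho'$ and all small $\delta$.

For $z\in B_{\delta,\tau}$ and $v\in V$, Taylor's formula and (5) give
$$\Big|\frac{D(v)}A-\{\delta^2+(v-\tau)^2\}\Big|\le\frac{\delta^2+\delta|v-\tau|+(v-\tau)^2}{10}\le0.15\,\{\delta^2+(v-\tau)^2\}.\tag{6}$$
In particular, $|D(v)/A|\ge1.7\delta^2$ if $|v-\tau|\ge\delta$. The sets $B_{\delta,\tau}$ with $\tau\in v_0+\delta\mathbb Z$ and $|\tau-v_0|\le\rho'$ are therefore disjoint. Let $B_\delta$ be their union, and put
$$\mathcal E_\delta=B_\delta\times\{w:|w-w^0|<\rho\}\subset\mathcal N .$$
For small $\delta$, the volume and the probability of $\mathcal E_\delta$ are at least $c_\rho\delta^5$.

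### A.2. Proof for $\hat\varphi_a$

On $\mathcal E_\delta$, (5) and (6) imply
$$\min\Big\{\operatorname{Re}\frac{\sigma N_w(v)}{D(v)},\ \operatorname{Im}\frac{\sigma N_{w^1}(v)}{D(v)}\Big\}\ge\frac{\gamma}{2\{\delta^2+(v-\tau)^2\}}\quad\text{for }v\in V.\tag{7}$$
Both ratios are bounded on $[0,T]\setminus V$, and $|M(T)|\ge c$. Integrating gives, for $\delta\le b/2$,
$$|\hat\varphi_a(T)|\ge ce^{\gamma/(2\delta)},\qquad \operatorname{Im}\int_0^T\frac{\sigma N_{w^1}}{D}\ge\frac\gamma{2\delta}-C,\tag{8}$$
with constants independent of $\rho$ and $\delta$. Taking $\delta=\gamma/(4\log t)$ proves (ii) for $\mathcal D^{\varphi,a}$ and large $t$. Smaller values of $t$ follow by monotonicity.

### A.3. Proof for $\hat f_a$

For $u\in[0,T]$, put
$$g(u)=\frac{\hat\varphi_a(u)}{\hat\varphi_a(T)}=\frac{M(u)}{M(T)}\exp\Big(-\int_u^T\frac{\sigma N_w}{D}\Big).$$
By (7), $|g|\le C$ on $\mathcal E_\delta$, uniformly in $\rho$ and $\delta$. For $u>v_0$, let $g_0(u)\ne0$ be the value of the right side at $(z^0,w^0)$. For $u\le v_0$, let $g_0(u)=0$.

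Let $\rho,\delta\to0$ along any sequence of points of the sets $\mathcal E_\delta$. Then $g(u)\to g_0(u)$ for $u>v_0$ by continuity. The same holds for $u<v_0$, because (7) eventually gives $|g(u)|\le Ce^{-\gamma/(2\delta)}$. By dominated convergence,
$$\sup_{\mathcal E_\delta}\int_0^T|g-g_0|\to0\quad\text{as }\rho,\delta\to0 .$$

Define $G(x)=\int_0^Te^{-\mathrm iux}g(u)\varphi_K(hu)du$, and define $G_0$ in the same way from $g_0$. By Assumption K, $G_0$ is a nonzero entire function, so its real zeros have no accumulation point. Fix $x$ with $G_0(x)\neq0$. Then fix $\rho$ so small that $|G(x)-G_0(x)|\le|G_0(x)|/2$ on $\mathcal E_\delta$ for all small $\delta$. Since $\hat\varphi_a(-u)=\overline{\hat\varphi_a(u)}$,
$$\hat f_a(x)=\pi^{-1}|\hat\varphi_a(T)|\operatorname{Re}[e^{\mathrm i\theta}G(x)],\qquad \theta=\arg M(T)+\sigma\operatorname{Im}H(T).$$

For fixed $z\in B_\delta$, the angle $\theta$ is affine in $w$. By (8), its derivative in the direction $w^1$ tends to infinity as $\delta\to0$, uniformly in $z$. Consequently, the proportion of the ball $\{|w-w^0|<\rho\}$ on which $\theta$ lies in a given arc of length $\pi/2$, modulo $2\pi$, tends uniformly to $1/4$.

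Center the arc at $-\arg G_0(x)$ or at $\pi-\arg G_0(x)$. For each sign, this yields an event of probability at least $c\delta^5$ on which
$$\pm\hat f_a(x)\ge\pi^{-1}\big(\cos\tfrac\pi4-\tfrac12\big)|G_0(x)|\,|\hat\varphi_a(T)|\ge ce^{\gamma/(2\delta)}.$$
Taking $\delta=\gamma/(4\log t)$ proves (i).

For the remaining cases of (ii), choose such an $x$ in $[-T,T]$ with $f_a(x)<\infty$. Then $\mathcal D^{f,a}\ge|\hat f_a(x)|-f_a(x)$. Also, the Cauchy–Schwarz inequality and Plancherel's identity give $\|\hat f_a\|_2\ge(\pi/T)^{1/2}|\hat f_a(x)|$. ∎

## Appendix B. Proofs of the other theorems

### B.1. Proof of Theorem 2

By (2) and (4), each loss under consideration satisfies
$$\log(1+\mathcal L)\le C+I\sum_{j=1}^n|W_j| .$$
Conditioning on $(Z_j,W_j)$ and applying Lemma 1 gives
$$P(|W_j|I>x)\le Cx^{-5}E|W_j|^5,\qquad E[|W_j|^qI^q]\le C_qE|W_j|^q\quad(0<q<5).$$
This proves (i) and the sufficiency in (ii). The condition $q<5$ is necessary by Theorem 1. The condition $E|\epsilon|^q<\infty$ is necessary by Lemma 3, applied with each sign. ∎

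### B.2. Proof of Theorem 3

Let $y_0$ be the midpoint of $\overline U$, and let $z\in\overline U^n$. If $D(v)=D'(v)=0$ for some $v\in(0,T]$, then
$$\sum_j(z_j-y_0)\sin\{v(z_j-y_0)\}=0.$$
Since $|v(z_j-y_0)|<\pi$, this forces $z_j=y_0$ for all $j$, which contradicts $D(v)=0$. By compactness, $|D|+|D'|\ge c_1>0$ on $[0,T]$, uniformly in $z$.

Both $D'$ and $D''$ are uniformly bounded. So $[0,T]$ splits into a bounded number of intervals, on each of which either $|D|\ge c_1/4$, or $\operatorname{Re}(e^{\mathrm i\theta}D')\ge c_1/4$ for some fixed $\theta$. It follows that
$$S(s):=\operatorname{Leb}\{v\in[0,T]:|D(v)|\le s\}\le Cs .$$
Also $S(s)=0$ for $s<\hat m:=\min_{[0,T]}|D|$. Hence (12) in Appendix D gives $I\le C\{1+\log^+(1/\hat m)\}$.

If $\hat m\le s\le1/2$, then $S(2s)\ge cs$ because $D'$ is bounded. The first bound in (11) then gives $P(\hat m\le s)\le Cs$. Thus $I$ has an exponential tail. Since $Y_2$ is bounded, so are $\epsilon$ and the $W_j$. Therefore $\|\hat f_a-f_a\|_2\le Ce^{CI}$, and the claim follows. ∎

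### B.3. Proof of Theorem 4

(i) On the events of Lemma 3, $\tilde f_X^{mod}=\hat f_X$. The first assertion follows from that lemma, applied with each sign.

For the second, the numerator in the definition of $\tilde\varphi_X^{mod}$ is $(D'+N)/n$, and
$$\operatorname{Re}\int_0^u\frac{D'(v)/n}{\tilde\psi(0,v)}dv=\int_1^{|\hat\psi(0,u)|}\min\{s^{-1},\sqrt n\}ds\le0 .$$
Since $|\tilde\psi|\ge n^{-1/2}$, it follows that
$$\sup_{|u|\le T}|\tilde\varphi_X^{mod}(u)|\le\exp\Big(Tn^{-1/2}\sum_j|W_j|\Big).$$
The $r$-th moment of the right side is at most $(Ee^{rTn^{-1/2}|\epsilon|})^{2n}$, which is finite for $r\le\lambda h\sqrt n$.

(ii) Here constants do not depend on $n$ or $T$. Both squared losses are at most $C(1+T)$, so we may assume $nm_T^2\ge4$. The two estimators then coincide on
$$\Omega=\Big\{\sup_{|u|\le T}|\hat\psi(0,u)-\psi(0,u)|\le m_T/2\Big\}.$$

Take a grid in $[-T,T]$ of mesh $d=m_T/\{16(1+E|Y_2|)\}$, and put $\xi_j=\min\{2,d|Z_j|\}$. Between a point and the nearest grid point, $\psi(0,\cdot)$ changes by at most $E\xi_1\le m_T/16$, and $\hat\psi(0,\cdot)$ changes by at most $n^{-1}\sum_j\xi_j$. So $\Omega$ holds if $n^{-1}\sum_j\xi_j\le m_T/8$ and all deviations at grid points are at most $m_T/4$. Hoeffding's inequality gives
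$$P(\Omega^c)\le C(1+T)m_T^{-1}\exp(-nm_T^2/C).\tag{9}$$
Multiplying by $C(1+T)$ completes the proof. ∎

## Appendix C. Lemmas

**Lemma 2.** *Let $v_0>0$, and let $U\subset\mathbb R$ be an open set whose closure contains an interval longer than $2\pi/v_0$. There is $n_0\ge300$ such that, for all $n\ge n_0$ and $T>v_0$, some $z^0\in U^n$ has the following properties, where $D(v)=\sum_je^{\mathrm ivz_j}$.*

*(i) At $z^0$, $D(v_0)=D'(v_0)=0$ and $D''(v_0)\ne0$.*

*(ii) At $z^0$, $D$ has no other zero in $[0,T]$.*

*(iii) The map $z\mapsto(D(v_0),D'(v_0))$ has real rank four at $z^0$.*

*If $U=\mathbb R$, one can take $n_0=300$.*

*Proof.* Let $\Gamma(y)=(e^{\mathrm iv_0y},ye^{\mathrm iv_0y})\in\mathbb C^2=\mathbb R^4$. Then $D(v_0)=D'(v_0)=0$ if and only if $\sum_j\Gamma(z_j)=0$.

*Step 1: the origin is interior to the convex hull of $\Gamma(U)$.* Otherwise there is $(\alpha,\beta)\ne0$ such that $\operatorname{Re}[(\alpha+\beta y)e^{\mathrm iv_0y}]\ge0$ on $U$, and hence on an open interval $J$ longer than $2\pi/v_0$.

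If $\alpha+\beta y$ has a real zero $y_1$, this function is $|\beta|(y-y_1)\cos(v_0y+\theta)$ for some $\theta$. The cosine has at least two simple zeros in $J$, and the product changes sign at any of them other than $y_1$.

If $\alpha+\beta y$ has no real zero, it has a continuous argument that varies by at most $\pi$. Then $v_0y+\arg(\alpha+\beta y)$ covers an interval longer than $\pi$, on which the cosine takes a negative value. Both cases give a contradiction.

*Step 2: completing six given points.* Fix a nondegenerate compact interval $J_0\subset U$. We show that, for all large $n$, any $z_1,\dots,z_6\in J_0$ can be completed to $z\in U^n$ with $\sum_j\Gamma(z_j)=0$.

By Step 1, the convex hull of a finite subset of $\Gamma(U)$ contains a ball $B(0,r_1)$. Rounding the weights shows that every point of $B(0,kr_1)$ is within distance $r_2$ of a sum of $k$ elements of $\Gamma(U)$, where $r_2$ does not depend on $k$.

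The four real coordinates of $\Gamma'$ are linearly independent on $J_0$. By the inverse function theorem, the sums of four elements of $\Gamma(U)$ contain a ball. Adding such balls, we find $k_0$ such that the sums of $k_0$ elements contain a closed ball $B(\zeta,r_2)$.

Put $k=n-6-k_0$. For large $n$, uniformly in the six points, $-\zeta-\sum_{j\le6}\Gamma(z_j)$ lies in $B(0,kr_1)$. It is therefore a sum of $k$ elements plus a remainder $e$ with $|e|\le r_2$. Writing $\zeta+e$ as a sum of $k_0$ elements gives the completion.

If $U=\mathbb R$, there is a direct construction. The four numbers $\pi(j+l)/v_0$ with $0\le j,l\le1$ have $\Gamma$-sum zero, because their exponential sum is the square of a function vanishing at $v_0$. The same holds for the nine numbers $2\pi(j+l)/(3v_0)$ with $0\le j,l\le2$, and for all translates of these two blocks. Place each of $z_1,\dots,z_6$ in a block of four. The remaining $n-24\ge24$ points can be divided into blocks of four and nine.

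*Step 3: a generic choice.* There is $d=d(T)\in(0,1]$ with the following property. If $v_1,v_2,v_3\in(0,T+1)$, a real solution of $\prod_{l=1}^3(\partial^2+v_l^2)\Phi=0$ with six zeros in an interval of length $d$ vanishes identically. Indeed, let $M_l$ be the maximum of $|\Phi^{(l)}|$ on that interval. Rolle's theorem gives $M_l\le dM_{l+1}$ for $l\le5$. The equation then gives $M_6\le CdM_6$, so all $M_l$ vanish if $d$ is small.

Let $O\subset U^n$ be the open set on which $z_1,\dots,z_6$ are distinct and have diameter less than $d$. On $O$, the maps
$$z\mapsto(D(v_0),D'(v_0),D''(v_0))\quad\text{and}\quad z\mapsto(D(v_0),D'(v_0),D(v))$$
have real rank six, for every $v\in(0,T+1)\setminus\{v_0\}$. To see this, take a linear functional that annihilates the first six partial derivatives. It defines a function
$$\operatorname{Re}[(\alpha_0+\alpha_1y+\alpha_2y^2)e^{\mathrm iv_0y}]\quad\text{or}\quad\operatorname{Re}[(\alpha_0+\alpha_1y)e^{\mathrm iv_0y}+\alpha_2e^{\mathrm ivy}]$$
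whose derivative vanishes at $z_1,\dots,z_6$. By the preceding paragraph the function is constant, so all $\alpha_l$ are zero.

By Step 2, $\mathcal M=\{z\in O:D(v_0)=D'(v_0)=0\}$ is therefore a nonempty manifold of dimension $n-4$, and (iii) holds on it. Its subset where $D''(v_0)=0$ is empty or has dimension $n-6$. The set
$$\{(z,v):z\in\mathcal M,\ v\in(0,T+1)\setminus\{v_0\},\ D(v)=0\}$$
is empty or a manifold of dimension $n-5$, so its projection is null in $\mathcal M$. Any $z^0\in\mathcal M$ outside these two null sets satisfies (i)–(iii). ∎

**Lemma 3.** *Let Assumptions M and K hold, and let $n\ge2$, $T>0$, $a\in\{X,\epsilon\}$ and $\varsigma\in\{-1,1\}$. There is an event $F$ of positive probability, independent of $\epsilon_{1,1}$, on which $|D|\ge\sqrt n$ on $[0,T]$ and*
$$\|\hat f_a\|_2\ge ce^{c|\epsilon_{1,1}|}\quad\text{whenever }\varsigma\epsilon_{1,1}\ge0 .$$

*Proof.* Take an interval in $U$ of length at most $1/(2T)$. Let $F^+$ be the event that $Z_1$ is in its upper third, $Z_2,\dots,Z_n$ are in its lower third, and $|\epsilon_{1,2}|,|W_2|,\dots,|W_n|\le C_0$. Define $F^-$ with the two thirds exchanged. For large $C_0$, both events have positive probability, and neither involves $\epsilon_{1,1}$.

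On these events, $|D|\ge n\cos(1/2)\ge\sqrt n$ on $[0,T]$, and
$$\operatorname{Re}H(u)=-\epsilon_{1,1}\int_0^u\frac{\sum_j\sin\{v(Z_1-Z_j)\}}{|D(v)|^2}dv+O(1).$$
For $u\in[T/2,T]$, the integral is at least $c$ on $F^+$ and at most $-c$ on $F^-$. By (4), on one of the two events, $|\hat\varphi_a|\ge ce^{c|\epsilon_{1,1}|}$ on $[T/2,T]$ whenever $\varsigma\epsilon_{1,1}\ge0$. Plancherel's identity and Assumption K give the claim. ∎

**Lemma 4.** *Let $k\in\{2,3\}$ and $R\ge1$, and let $v_1,\dots,v_k\in[1/R,T]$ be distinct. For all $\zeta_1,\dots,\zeta_k\in\mathbb C$ and $s>0$,*
$$\operatorname{Leb}\Big\{z\in[-R,R]^{37}:\ \Big|\zeta_l+\sum_{j=1}^{37}e^{\mathrm iv_lz_j}\Big|\le s\ \text{ for all }l\Big\}\le\frac{CR^{121}s^{2k}}{\prod_{l<l'}|v_l-v_{l'}|^2},$$
*where $C$ depends only on $T$.*

*Proof.* Let $e_l(y)$ be the divided difference of $v\mapsto e^{\mathrm ivy}$ at $v_1,\dots,v_l$. The linear map from $(e^{\mathrm iv_ly})_l$ to $(e_l(y))_l$ is triangular, with real Jacobian $\prod_{l<l'}|v_l-v_{l'}|^{-2}$. Let $\nu$ be the image of Lebesgue measure on $[-R,R]$ under $(e_1,\dots,e_k)$. It suffices to show that the 37-fold convolution of $\nu$ has a density bounded by $CR^{121}$.

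For $\xi\in\mathbb C^k$, put $P=\sum_l\xi_le_l$ and $\Phi=\operatorname{Re}P$. The Fourier transform of $\nu$ is $\hat\nu(\xi)=\int_{-R}^Re^{\mathrm i\Phi(y)}dy$. We first bound the derivatives of $\Phi$ from below.

The functions $P$ form the translation invariant solution space of $\prod_l(\partial-\mathrm iv_l)P=0$. Write $J_P=(P,P',\dots,P^{(k-1)})$. The map $\xi\mapsto J_P(0)$ is triangular, with bounded entries and diagonal entries of modulus one. Thus $c|\xi|\le|J_P(0)|\le C|\xi|$. The integral formula for divided differences gives
$$|J_P(y)|\le C(1+|y|)^2|J_P(0)|.$$
Applying this to translates of $P$, we obtain $|J_P(y)|\ge cR^{-2}|\xi|$ for $|y|\le R$.

The operator $Q=\partial\prod_l(\partial+\mathrm iv_l)$ annihilates $\overline P$, so $QP=2Q\Phi$. In the coordinates $J_P(y)$, $Q$ acts on the solution space by a matrix with bounded entries. Its determinant has modulus
$$\prod_l\Big\{v_l\prod_{l'}(v_l+v_{l'})\Big\}\ge R^{-12}.$$
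Hence $|J_{QP}(y)|\ge cR^{-14}|\xi|$, and consequently
$$\mu(y):=\max_{1\le l\le2k}|\Phi^{(l)}(y)|\ge cR^{-14}|\xi|\qquad(|y|\le R).$$

The vector $(\Phi',\dots,\Phi^{(2k)})$ solves a linear differential system with bounded coefficients. So on an interval $J$ starting at $y$, of a length depending only on $T$, each coordinate changes by at most $\mu(y)/2$. On $J$ we thus have $|\Phi^{(l)}|\ge\mu(y)/2$ for some fixed $l\le2k$, and $|\Phi''|\le2\mu(y)$.

Van der Corput's lemma states that, for $l\ge2$, $|\Phi^{(l)}|\ge\lambda$ on $J$ implies $|\int_Je^{\mathrm i\Phi}|\le C_l\lambda^{-1/l}$ (Stein, 1993, Chapter VIII, Proposition 2). For $l=1$, integration by parts gives the bound $C/\mu(y)$. Summing over $O(R)$ intervals,
$$|\hat\nu(\xi)|\le CR\min\{1,(R^{-14}|\xi|)^{-1/6}\}.$$
Since $37/6>6\ge2k$, we get $\int_{\mathbb C^k}|\hat\nu|^{37}\le CR^{37+84}$. Fourier inversion completes the proof. ∎

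## Appendix D. Proof of Lemma 1

All probabilities below are conditional on $Z_1=z$, and constants do not depend on $z$.

*Step 1: small values at several frequencies.* We claim that, for $k\in\{2,3\}$, distinct $v_1,\dots,v_k\in(0,T]$ and $s\le1$,
$$P\big(|D(v_l)|\le s\text{ for all }l\big)\le\frac{Cs^{2k}}{\prod_{l<l'}|v_l-v_{l'}|^2}.\tag{10}$$

Let $\hat R$ be the smallest element of $\{1,2,4,\dots\}$ that is exceeded by at most $n/4$ of $|Z_2|,\dots,|Z_n|$. For $0\le v\le1/\hat R$,
$$\operatorname{Re}D(v)\ge(3n/4-1)\cos1-n/4-1>1.$$
So the event in (10) can occur together with $\hat R=R$ only if all $v_l>1/R$.

If $\hat R=R\ge2$, there are disjoint subsets of $\{2,\dots,n\}$, of sizes 75 and 37, with $|Z_j|>R/2$ on the first and $|Z_j|\le R$ on the second. Fix such subsets. By Chebyshev's inequality, the first requirement has probability at most $CR^{-150}$. Condition on all variables outside the second subset, and apply Lemma 4 together with the bound on the density. After a union bound over the subsets, the contribution of $\{\hat R=R\}$ to the left side of (10) is at most
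$$CR^{-150}R^{121}s^{2k}\prod_{l<l'}|v_l-v_{l'}|^{-2}.$$
For $R=1$, only the second subset is needed. Summing over $R$ proves (10).

*Step 2: sublevel sets.* Let $S(s)=\operatorname{Leb}\{v\in[0,T]:|D(v)|\le s\}$. If $S(s)\ge\ell$, the $k$-tuples from this sublevel set with pairwise distances at least $\ell/8$ have measure at least $(\ell/2)^k$.

Over all $k$-tuples in $[0,T]^k$ with this separation, the integral of $\prod_{l<l'}|v_l-v_{l'}|^{-2}$ is at most $C\ell^{-1}$ for $k=2$. For $k=3$ it is at most $C\ell^{-4}$, because consecutive gaps $d_1,d_2$ satisfy $\{d_1d_2(d_1+d_2)\}^{-2}\le(d_1d_2)^{-3}$. Markov's inequality, Fubini's theorem and (10) give
$$P(S(s)\ge\ell)\le C\min\{s^4\ell^{-3},\,s^6\ell^{-7}\}\qquad(0<s\le1,\ \ell>0).\tag{11}$$

*Step 3: summation over scales.* A dyadic decomposition of the values of $|D|$ yields
$$I\le T+2\sum_{j\ge0}2^jS(2^{-j}).\tag{12}$$
For $x\ge1$, put $j_0=2\log_2x$ and $x_j=c_0x\,2^{-|j-j_0|/10}$, where the absolute constant $c_0$ is so small that $\sum_jx_j\le x$. Apply (11) with $s=2^{-j}$ and $\ell=2^{-j}x_j$, using its first bound for $j\ge j_0$ and its second for $j<j_0$. This gives
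$$P\big(2^jS(2^{-j})\ge x_j\big)\le C\min\{2^{-j}x_j^{-3},\,2^jx_j^{-7}\}\le Cx^{-5}2^{-0.3|j-j_0|}.$$
Summing over $j$ and using (12), we obtain $P(I>T+2x)\le Cx^{-5}$. Enlarging $C$ gives the stated inequality for all $x>0$. ∎
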